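# Regularized Fitted Q-iteration without a Simulator, Concentrability or Bellman Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract—** The known performance bound for regularized fitted Q-iteration requires a sampling distribution that covers the states reached by every policy, and a Bellman operator that keeps the iterates smooth. We show that a modified algorithm that chooses its own actions needs neither. Suppose that rewards are bounded and that the optimal action-value function lies in a known ball of smoothness α > 0 in dimension d. From n transitions, with restarts from the evaluation distribution, the algorithm finds a policy whose L²-loss is of order $n^{-\alpha/(2\alpha+d)}$ up to logarithms. In finite-horizon problems with equally smooth optimal action-value functions, its expected regret over K episodes is $\tilde O(K^{(\alpha+d)/(2\alpha+d)})$. Both exponents are optimal over Hölder–Zygmund balls. The constants are polynomial in the horizon, with a degree that grows with d.

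## I. INTRODUCTION

Regularization lets a regression method profit from the smoothness of its target. Farahmand, Ghavamzadeh, Szepesvári and Mannor [1] carried this idea to fitted Q-iteration. For a kernel of smoothness s on $[0,1]^d$, their main result (Corollary 3) bounds the L²(ρ)-loss of the learned policy at the rate $n^{-1/(2(1+d/s))}$. The samples come from a generative model, their distribution must have finite concentrability coefficients, and the Bellman images of the iterates must have bounded norm in the reproducing kernel Hilbert space (RKHS). The last requirement is a form of Bellman completeness.

Later analyses of fitted Q-iteration keep both coverage and completeness in some form [2], [3], [4]. Completeness can be dropped under a stronger coverage condition [5]. Coverage can be dropped when a simulator is available and the dynamics are smooth [6], [7].

Without a simulator the learner must explore. If the Bellman operator maps all bounded functions to α-smooth ones, Maran et al. [8] obtain regret $\tilde O(K^{(\alpha+2d)/(2\alpha+2d)})$, leaving a gap to the bandit exponent $(\alpha+d)/(2\alpha+d)$. Hu and Simchi-Levi [9] determine the optimal regret in the narrower model where rewards and transition densities lie in a Sobolev RKHS. When only the optimal action-value function $Q^*$ is smooth, the optimal rates we know of stop at Lipschitz continuity [10]. Local averages propagate errors stably [11] but cannot exploit high orders of smoothness, whereas high-order fits can amplify the error at every backup.

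In this work we assume only that rewards are bounded and that $Q^*$ lies in a known ball. We prove the following.

- The rate of [1] holds, up to logarithms, with no simulator, concentrability or completeness, provided the learner can choose actions and restart from ρ. For the Gaussian kernel the rate is $n^{-1/2}$ up to logarithms (Corollary 3).
- For a ball of any smoothness α, only $\tilde O(\varepsilon^{-2-d/\alpha})$ actions along a single trajectory are ε-suboptimal, with no mixing condition. The episodic regret is $\tilde O(K^{(\alpha+d)/(2\alpha+d)})$, which closes the gap in [8] under a weaker assumption (Corollary 4).
- The exponent of the policy loss is optimal for Hölder–Zygmund balls. With continuous actions it is also optimal for Sobolev RKHS balls (Theorem 5).

Our fitting step differs from that of [1]. It averages Bellman targets over groups of samples on which the *differences between surviving candidates* are nearly constant. The candidates themselves may vary a great deal within a group, so high-order smoothness is not lost. An algebraic counting argument shows that few groups are ever needed, however degenerate the visited set is.

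Several ingredients are borrowed. Optimistic constraint propagation appears in [12], elimination by averaged Bellman errors in [13], and online learning with a fixed aggregation in [14]. Partitions built from candidate functions are used in [5]. Interval certificates appear in [15], and the sorting of samples by uncertainty level in [16]. Our complexity measure is modelled on the eluder dimension [17], and its estimate uses the exchange argument for barycentric spanners [18].

## II. BACKGROUND AND NOTATION

Consider a Markov decision process (MDP) with discount factor γ ∈ (0,1). The state space $\mathcal X$ and action space $\mathcal A$ are finite disjoint unions of unit cubes, of dimensions $d_X\ge1$ and $d_A\ge0$. Finite action sets correspond to $d_A=0$. Thus $\mathcal Z=\mathcal X\times\mathcal A$ consists of M copies of $[0,1]^d$, with $d=d_X+d_A$.

We write $V^\pi$ for the value of a policy, $V^*(x)=\max_aQ^*(x,a)$, and $\|\cdot\|_\rho$ for the L²(ρ)-norm. The *gap* of a state-action pair is $\operatorname{gap}(x,a)=V^*(x)-Q^*(x,a)$.

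**Assumption A1** Rewards lie in [−1,1]. The learner knows a compact set $\mathcal F\subset C(\mathcal Z)$ that contains $Q^*$.

Fix $H\ge1/(1-\gamma)$ such that $\|f\|_\infty\le H$ on $\mathcal F$. One can always take $H=1/(1-\gamma)$ by discarding larger functions.

At step t the learner sees $x_t$ and chooses $a_t$. Put $z_t=(x_t,a_t)$, and let $\mathcal G_t$ be the history up to this choice. The learner then observes a reward $R_t$, a state $x_{t+1}$ and a number $\gamma_t\in[0,\sqrt\gamma]$ such that

$$\mathbb E[R_t+\gamma_tV^*(x_{t+1})\mid\mathcal G_t]=Q^*(z_t).\tag{1}$$

We use three instances of this protocol.

1. *Single trajectory.* Here $\gamma_t=\gamma$.
2. *Restarts.* After each transition an independent coin is tossed. With probability $\sqrt\gamma$ the episode continues and $\gamma_t=\sqrt\gamma$. Otherwise $\gamma_t=0$ and $x_{t+1}\sim\rho$.
3. *Finite horizon L ≥ 2, with arbitrary initial states.* Include the stage in the state and set $\gamma=1-1/L$. Multiply the rewards and optimal values of stage $i$ by $\gamma^{L-i}\in[1/e,1]$. Take $\gamma_t=0$ at the last stage and $\gamma_t=\gamma$ otherwise.

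For α > 0 let $m=\lceil\alpha\rceil$ and $\Delta_uf(z)=f(z+u)-f(z)$. The Hölder–Zygmund ball $\mathcal C^\alpha(B)$ consists of the continuous functions that satisfy, on each cube,

$$|f|\le B,\qquad|\Delta_u^{m+1}f|\le B|u|^\alpha .$$

Up to a constant factor in the radius, it contains the Hölder ball of order α and the ball of the Sobolev space $W^{\alpha+d/2,2}$, which is the RKHS of a Matérn kernel. With α = s/2, it also contains the RKHS ball of any kernel in the class $\mathrm{Lip}^*(s)$ used in [1]; see [19].

The rate in [1] requires $\sup_k\|T^kQ_0\|_{\mathcal H}<\infty$, where T is the Bellman optimality operator. RKHS balls are closed under pointwise limits, so this requirement puts $Q^*$ in the same ball.

Below, c denotes constants that depend at most on d, α and the kernel. Constants C may also depend polynomially on H, B and M.

## III. ALGORITHM

We use regularization in its constraint form. The algorithm maintains nested compact sets $\mathcal F=\mathcal F_1\supset\mathcal F_2\supset\cdots$ and the quantities

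$$U_t(z)=\max_{f\in\mathcal F_t}f(z),\qquad L_t(z)=\min_{f\in\mathcal F_t}f(z),$$

$$\operatorname{dist}_t(z,z')=\max_{h\in\mathcal F_t-\mathcal F_t}|h(z)-h(z')| .$$

It acts greedily with respect to $U_t$, breaking ties by a fixed measurable rule. The *width* of step t is $w_t=U_t(z_t)-L_t(z_t)\in[0,2H]$.

*Groups.* Put

$$\eta=\frac1{16H},\qquad\omega_j=2H(1+\eta)^{-j}.$$

Step t has *level* $j\ge1$ if $\omega_j<w_t\le\omega_{j-1}$. It joins the oldest group of level j whose first member u satisfies $\operatorname{dist}_t(z_t,z_u)\le\eta\omega_j$. If there is no such group, it founds a new one. Steps of width zero belong to no group and carry no test.

*Tests.* Step t has two regression targets,

$$Y_t^-=R_t+\gamma_tL_{t+1}(z_{t+1}),\qquad Y_t^+=R_t+\gamma_tU_{t+1}(z_{t+1}).$$

Suppose that t is the kth member of the ith group of level j, and let G consist of the first k members of this group. A function f passes the test of step t if

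$$\sum_{u\in G}Y_u^--\beta_{jik}\le\sum_{u\in G}f(z_u)\le\sum_{u\in G}Y_u^++\beta_{jik},\tag{2}$$

where $\beta_{jik}=4H\sqrt{k\log(4jik/\delta)}$ and δ ∈ (0,1/2). The test becomes available once $a_{t+1}$ is chosen, or immediately if $\gamma_t=0$.

```
GroupedFittedQ(F, δ)
for t = 1, 2, ... do
    if t = 1 or t is a refit time then
        F_t ← {f in F : f passes all available tests}
    else
        F_t ← F_{t-1}
    a_t ← argmax_a U_t(x_t, a)
    compute w_t and assign step t to a group
    execute a_t and observe R_t, γ_t, x_{t+1}
end for
```
Fig. 1. Fitted Q-iteration with grouped targets.

A refit that would leave no function is skipped. We say that the *lag* is at most τ if, at each time t, the tests of all steps $u\le t-\tau$ were available at the latest refit time. Refitting at every step gives τ = 2. Refitting at the start of each episode gives τ = ℓ when episodes have at most ℓ steps.

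If $\mathcal F$ is an RKHS ball, each evaluation of $U_t$, $L_t$ or $\operatorname{dist}_t$ reduces to finite-dimensional convex programming by the representer theorem. We assume that all optimizations are exact.

## IV. ERROR PROPAGATION

The number of groups is controlled by a property of $\mathcal F$ alone. Call a sequence $z_1,\dots,z_k$ *ω-separated* if, for every $i<j$, there is $h\in\mathcal F-\mathcal F$ with

$$\max_{l\le j}|h(z_l)|\le2\omega\qquad\text{and}\qquad|h(z_i)-h(z_j)|>\eta\omega.\tag{3}$$

Let $S(\varepsilon)\ge1$ be the greatest length of a sequence that is ω-separated for some $\omega\ge\varepsilon/2$. This is a nonincreasing function of ε.

**Theorem 1 (Width bound):** Under A1 and (1), the following holds with probability at least 1−δ. For all t, we have $Q^*\in\mathcal F_t$ and $\operatorname{gap}(z_t)\le w_t$. Moreover, for every n up to which the lag is at most τ, and every ε ∈ (0,2H),

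$$\sum_{t\le n}w_t\mathbf 1\{w_t>\varepsilon\}\le\frac{\Gamma(\varepsilon)}\varepsilon,\qquad\Gamma(\varepsilon)=cH^4S(\varepsilon)\Big(\tau+H\log\frac{8H^2S(\varepsilon)}{\varepsilon\delta}\Big),\tag{4}$$

with a universal constant c.

*Proof:* **Validity of the intervals.** Let

$$\xi_t=R_t+\gamma_tV^*(x_{t+1})-Q^*(z_t).$$

Given $\mathcal G_t$, this variable has mean zero and lies in an interval of length 4H. The group of step t is $\mathcal G_t$-measurable.

Fix j, i and k, and sum $\xi_u$ over the first k members of the ith group of level j. By the maximal Hoeffding–Azuma inequality, the probability that this sum is defined and exceeds $\beta_{jik}$ in absolute value is at most

$$2\exp\Big(-\frac{\beta_{jik}^2}{8H^2k}\Big)=\frac{\delta^2}{8j^2i^2k^2}.$$

These probabilities sum to less than δ. We work on the event that no such deviation occurs.

If $Q^*\in\mathcal F_t$, the greedy choice of $a_t$ gives

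$$L_t(z_t)\le Q^*(z_t)\le V^*(x_t)\le U_t(z_t).\tag{5}$$

The tests defining $\mathcal F_t$ use only intervals from earlier times. By induction, their targets therefore satisfy $Y_u^-\le Q^*(z_u)+\xi_u\le Y_u^+$, and $Q^*$ passes (2). Thus $Q^*$ is never removed, no refit is skipped, and (5) gives $\operatorname{gap}(z_t)\le w_t$.

**Number of groups.** Let $u_1<u_2<\cdots$ be the founders of the groups of level j. For $i<k$, step $u_k$ did not join the group of $u_i$. Hence some $h\in\mathcal F_{u_k}-\mathcal F_{u_k}$ satisfies $|h(z_{u_i})-h(z_{u_k})|>\eta\omega_j$. Because the sets are nested,

$$|h(z_{u_l})|\le w_{u_l}\le2\omega_j\qquad(l\le k).$$

The founders are thus $\omega_j$-separated. A level with $\omega_j\ge\varepsilon/2$ has at most $S(\varepsilon)$ groups.

**One group.** Let G be the set of members, up to time n, of the ith group of level j. Write $k=|G|$ and $\omega=\omega_j$. Let v and t be the first and last members of G. Choose $h\in\mathcal F_t-\mathcal F_t$ with $h(z_t)=w_t>\omega$.

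For each $u\in G$, the function h also belongs to $\mathcal F_u-\mathcal F_u$. The joining rule then gives $|h(z_u)-h(z_v)|\le\eta\omega$. Applying this to both u and t yields

$$h(z_u)\ge(1-2\eta)\omega\qquad(u\in G).$$

The set $G'=\{u\in G:u\le t-\tau\}$ has at least $k-\tau$ elements. If it is nonempty, every function in $\mathcal F_t$ passes the test on $G'$. Subtracting the inequalities (2) for the two functions whose difference is h, we get

$$(k-\tau)(1-2\eta)\omega\le\sum_{u\in G'}h(z_u)\le\sqrt\gamma\sum_{u\in G}w_{u+1}+2\beta_{jik}.$$

This also holds when $G'$ is empty. On G we have $(1-4\eta)w_u\le(1-3\eta)\omega$, so

$$\sum_{u\in G}\big[(1-4\eta)w_u-\sqrt\gamma\,w_{u+1}\big]\le\tau\omega+2\beta_{jik}-\eta\omega k.\tag{6}$$

Put $A=32H^2/(\eta\omega)=512H^3/\omega$. The arithmetic–geometric mean inequality, followed by maximization over k, gives

$$2\beta_{jik}-\eta\omega k\le A\log\frac{4jik}\delta-\frac{\eta\omega k}2\le A\log\frac{8jiA}{\delta\eta\omega}.\tag{7}$$

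**Summation.** Let J be the first index with $\omega_J\le\varepsilon$. Then

$$\omega_J\ge\varepsilon/2,\qquad J\le1+32H^2/\varepsilon,\qquad\sum_{j\le J}\omega_j^{-1}\le34H/\varepsilon.$$

The groups of levels at most J partition $I=\{t\le n:w_t>\omega_J\}$. Sum (6) over these groups, using (7), $i\le S(\varepsilon)$ and $\tau\omega\le4H^2\tau/\omega$. This gives

$$(1-4\eta)\sum_{t\in I}w_t-\sqrt\gamma\sum_{t\in I}w_{t+1}\le\frac{cH^3S(\varepsilon)}{\varepsilon}\Big(\tau+H\log\frac{8H^2S(\varepsilon)}{\varepsilon\delta}\Big).$$

The set I indexes the $|I|$ largest numbers among $w_1,\dots,w_n$. Therefore

$$\sum_{t\in I}w_{t+1}\le\sum_{t\in I}w_t+2H.$$

Finally, $1-4\eta-\sqrt\gamma\ge1/(4H)$ and $2H\le4H^2/\varepsilon$. Rearranging proves (4). ∎

Let $W(\varepsilon)$ denote the left side of (4). Then

$$\sum_{t\le n}w_t^2\mathbf 1\{w_t>\varepsilon\}=\varepsilon W(\varepsilon)+\int_\varepsilon^{2H}W(u)\,du.$$

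Since Γ is nonincreasing, on the same event we have

$$\sum_{t\le n}w_t^2\le n\varepsilon^2+\Gamma(\varepsilon)\log(2eH/\varepsilon).\tag{8}$$

## V. L²-BOUND FOR SMOOTH KERNELS

It remains to estimate $S(\varepsilon)$. Grouping by Euclidean distance would give a bound of order $\varepsilon^{-d}$ at best. The first condition in (3) allows a better estimate.

**Theorem 2:**

(a) If $\mathcal F\subset\mathcal C^\alpha(B)$, then

$$S(\varepsilon)\le cMH^d(1+HB/\varepsilon)^{d/\alpha}\log(e+HB/\varepsilon).$$

(b) If, on each cube, the functions of $\mathcal F$ have norm at most B in the RKHS of $\exp(-|z-z'|^2/(2\sigma^2))$, then

$$S(\varepsilon)\le cMH^d\log^{2d^2+2d+1}(e+HB/\varepsilon).$$

*Proof:* We use two published facts.

- *Sign patterns* (Warren; Pollack and Roy; see [20, Section 6.2]). A family of $P\ge d$ real polynomials in d variables, of degree at most $m$ with $m\ge1$, takes at most $(50mP)^d$ sign vectors in $\{-,0,+\}^P$.
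- *Whitney's inequality* [21]. A continuous f on a cube is within $c_{d,m}\sup|\Delta_u^{m+1}f|$ of a polynomial of degree at most m, in the supremum norm. The supremum is over differences taken inside the cube.

**A counting bound.** Fix ω and a subset of one copy of $[0,1]^d$. Suppose that, on this subset, every $f\in\mathcal F$ is within $\eta\omega/16$ of a polynomial of degree at most m whose coefficients are bounded by $\Theta\ge\omega$. Let $D=\binom{m+d}d$. We claim that an ω-separated sequence in this subset has length at most

$$\big(1+D\log_2(\Theta\sqrt D/\omega)\big)\,(850mD^2/\eta)^d.\tag{9}$$

Let $\phi(z)\in[0,1]^D$ be the vector of monomials. By (3), for each $i<j$ there is a vector θ with

$$\|\theta\|_\infty\le2\Theta,\qquad\max_{l\le j}|\theta^\top\phi(z_l)|\le3\omega,\qquad|\theta^\top(\phi(z_i)-\phi(z_j))|>\tfrac34\eta\omega.\tag{10}$$

Scan the sequence while maintaining a basis of $\mathbb R^D$. Start with $\omega/\Theta$ times the standard basis. If $\phi(z_j)$ has a coordinate of absolute value greater than 2 in the current basis, replace the corresponding basis vector by $\phi(z_j)$.

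Each exchange more than doubles the absolute determinant. The determinant starts at $(\omega/\Theta)^D$ and, by Hadamard's inequality, never exceeds $D^{D/2}$. The number of bases used is therefore at most the first factor in (9).

Assign each point to the basis in force just after it is scanned. Fix one such basis, and let $p(z)$ be the coordinate vector of $\phi(z)$ in it. The entries of p are polynomials of degree at most m, and every assigned point has $p(z)\in[-2,2]^D$.

Suppose that $z_i$ and $z_j$, with $i<j$, are both assigned to this basis. Each basis vector b is either an initial vector or $\phi(z_l)$ for some $l\le j$. The vector θ of (10) thus satisfies $|\theta^\top b|\le3\omega$ for all of them. It follows that

$$\|p(z_i)-p(z_j)\|_1>\eta/4,$$

so some coordinate differs by more than $\eta/(4D)$. The two points therefore give different sign vectors to the polynomials

$$p_k(z)-\frac{u\eta}{4D},\qquad1\le k\le D,\quad u\in\mathbb Z,\quad|u|\le8D/\eta.$$

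There are at most $17D^2/\eta$ of these polynomials. The sign-pattern bound gives the second factor in (9).

**Part (a).** Divide each copy of the cube into cubes of side $1/q$, where $q=\lceil(cHB/\omega)^{1/\alpha}\rceil$. For a suitable c, Whitney's inequality gives the required approximation with $m=\lceil\alpha\rceil$.

Each approximating polynomial is bounded by cB on its small cube. By rescaling, its coefficients are at most $cBq^m$. A subsequence of a separated sequence is separated, so we may apply (9) in each of the $Mq^d$ cubes, with $\Theta=\max\{\omega,cBq^m\}$. Taking the supremum over $\omega\ge\varepsilon/2$ proves (a).

**Part (b).** A function in the Gaussian ball has the form $f(z)=\mathbb E[e^{\mathrm iz\cdot W}g(W)]$, where $W\sim N(0,\sigma^{-2}I)$ and $\mathbb E|g(W)|^2\le B^2$. For unit vectors v and multi-indices κ, the Cauchy–Schwarz inequality gives

$$|\partial_v^kf|\le B(\sqrt2/\sigma)^k\sqrt{k!},\qquad|\partial^\kappa f|\le B(\sqrt2/\sigma)^{|\kappa|}\sqrt{\kappa!}.$$

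The Taylor polynomial of degree m at the origin thus has coefficients at most cB. Its error on the unit cube is at most

$$B(\sqrt{2d}/\sigma)^{m+1}/\sqrt{(m+1)!}\le cB2^{-m}.$$

Apply (9) to each of the M cubes, with $m=\lceil c\log(e+HB/\omega)\rceil$, $D\le cm^d$ and $\Theta=\max\{\omega,cB\}$. ∎

The sign-pattern step uses the fact that the features are polynomials in only d variables. With D arbitrary features, counting grid cells gives a bound exponential in D. This is consistent with the known hardness of linearly realizable $Q^*$ [22].

We next extract one deterministic stationary policy from a budget of $n\ge3$ transitions. Use the restart protocol, and put

$$\ell=\lceil2H\log(n/\delta)\rceil,\qquad N=\lfloor n/(2\ell)\rfloor,\qquad k=\lceil\log_2(1/\delta)\rceil.$$

1. Run N episodes, refitting only at their starts. Episode i then follows a stationary greedy policy $\pi_i$ and has a fixed width function $w^{(i)}(x)$.
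2. Draw k indices independently and uniformly from $\{1,\dots,N\}$. Run each selected policy for $N'=\lfloor N/k\rfloor$ new episodes.
3. Return the selected policy $\hat\pi$ whose new episodes have the smallest sum of squared widths, measured by its own width function.

If $N<k$, or if an episode would exceed ℓ steps, stop and return any policy. At most n transitions are used.

**Corollary 3 (L²-bound):** Assume A1, and let ρ be any distribution on $\mathcal X$. With probability at least 1−5δ, for every ε ∈ (0,1],

$$\|V^*-V^{\hat\pi}\|_\rho\le cH\sqrt\Lambda\left[\varepsilon^2+\frac{H^5\Lambda^3S(\varepsilon)}n\right]^{1/2},\qquad\Lambda=\log\frac{8H^2S(\varepsilon)n}{\varepsilon\delta}.\tag{11}$$

In particular, if $\mathcal F\subset\mathcal C^\alpha(B)$, then

$$\|V^*-V^{\hat\pi}\|_\rho\le C\,n^{-\alpha/(2\alpha+d)}\log^{5/2}(n/\delta).\tag{12}$$

For a Gaussian RKHS ball, the loss is at most $Cn^{-1/2}\log^c(n/\delta)$.

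*Proof:* If $N<k$, then $n\le cH\Lambda^2$, and (11) follows from the trivial bound 2H. Assume that $N\ge k$, and analyze the process without the stopping rule.

An episode exceeds ℓ steps with probability $\gamma^{\ell/2}\le\delta/n$. Hence, except with probability δ, no episode does so and the lag is at most $\ell\le3H\Lambda$.

Let $Z_i\in[0,b]$, with $b=4H^2\ell$, be the sum of squared widths over the first ℓ steps of episode i. Its conditional mean, given the earlier episodes, is

$$\mu_i=\sum_{t=0}^{\ell-1}\gamma^{t/2}\,\mathbb E_\rho^{\pi_i}\big[w^{(i)}(X_t)^2\big].$$

On the event of Theorem 1, inequality (5) holds at every state for the greedy action. Thus $\operatorname{gap}(x,\pi_i(x))\le w^{(i)}(x)$ for all x. The Bellman equation gives

$$V^*(x)-V^{\pi_i}(x)=\mathbb E_x^{\pi_i}\sum_{t\ge0}\gamma^t\operatorname{gap}(X_t,\pi_i(X_t)).$$

By the Cauchy–Schwarz inequality,

$$\|V^*-V^{\pi_i}\|_\rho^2\le H\mu_i+4H^4\gamma^\ell.\tag{13}$$

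For a fixed number of adapted variables $Z_i\in[0,b]$ with conditional means $\mu_i$, each of the inequalities

$$\sum\mu_i\le2\sum Z_i+2b\log\frac1{\delta'},\qquad\sum Z_i\le2\sum\mu_i+b\log\frac1{\delta'}\tag{14}$$

holds with probability at least $1-\delta'$. They follow from Markov's inequality and the conditional bounds $\mathbb Ee^{-Z_i/b}\le e^{-\mu_i/(2b)}$ and $\mathbb Ee^{Z_i/b}\le e^{2\mu_i/b}$.

Let $\bar\mu=N^{-1}\sum_i\mu_i$. By (8) and (14), outside a further event of probability δ,

$$\bar\mu\le\frac2N\big[n\varepsilon^2+\Gamma(\varepsilon)\log(2eH/\varepsilon)+b\log(1/\delta)\big].$$

At least half of the indices have $\mu_i\le2\bar\mu$. One of them is drawn, except with probability $2^{-k}\le\delta$.

Now apply both inequalities (14) to the new episodes of every selected policy, with $\delta'=\delta/(2k)$. The returned index $\hat\imath$ then satisfies

$$\mu_{\hat\imath}\le8\bar\mu+\frac{4b\log(2k/\delta)}{N'}.$$

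We have $1/N\le4\ell/n$, $1/N'\le8k\ell/n$ and $\Gamma(\varepsilon)\le cH^5\Lambda S(\varepsilon)$. Consequently,

$$\mu_{\hat\imath}\le cH\Lambda\big[\varepsilon^2+H^5\Lambda^3S(\varepsilon)/n\big].$$

Substituting in (13), with $\gamma^\ell\le n^{-2}$, proves (11). The five failure events have total probability at most 5δ. The remaining claims follow from Theorem 2, with $\varepsilon=n^{-\alpha/(2\alpha+d)}$ and $\varepsilon=n^{-1/2}$ respectively. ∎

For α = s/2, the exponent in (12) is $1/(2(1+d/s))$, as in [1]. A planner with a generative model and samples from ρ can simulate the restart protocol, so the bound also applies to planning.

Theorem 1 also controls the loss incurred during learning.

**Corollary 4:** Assume A1 with $\mathcal F\subset\mathcal C^\alpha(B)$.

(a) On a single infinite trajectory, with a refit at every step, with probability at least 1−δ and for all ε ∈ (0,1],

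$$\#\{t:\operatorname{gap}(z_t)>\varepsilon\}\le C\varepsilon^{-2-d/\alpha}\log^2\frac2{\varepsilon\delta}.$$

(b) In the finite-horizon protocol, with a refit at the start of every episode, the expected regret over $K\ge2$ episodes is at most $CK^{(\alpha+d)/(2\alpha+d)}\log^2K$.

*Proof:* By (4) with τ = 2, the count in (a) is at most $\Gamma(\varepsilon)/\varepsilon^2$. Apply Theorem 2(a).

For (b), the expected regret equals the expected sum of the original gaps, which are at most e times the rescaled gaps. Take δ = 1/K and τ = L. On the event of Theorem 1, the rescaled gaps sum to at most $KL\varepsilon+\Gamma(\varepsilon)/\varepsilon$. The complementary event contributes at most 2HL to their expected sum. Choose $\varepsilon=K^{-\alpha/(2\alpha+d)}$. ∎

## VI. LOWER BOUNDS

The constructions below adapt standard ones for nonparametric bandits [23], [24] and for planning on trees [25]. Let $\mathcal X=[0,1]^{d_X}$. Let $\mathcal A=[0,1]^{d_A}$ if $d_A\ge1$, and $\mathcal A=\{1,2\}$ otherwise.

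**Theorem 5:** Fix α, B > 0 and γ ∈ (0,1). Consider any learner that uses at most n transitions and n draws from ρ, and returns a stationary, possibly randomized, policy $\hat\pi$. For a suitable ρ, the worst case of $\mathbb E\int(V^*-V^{\hat\pi})\,d\rho$ is at least:

(a) $c'n^{-\alpha/(2\alpha+d)}$ over MDPs with $Q^*\in\mathcal C^\alpha(B)$;

(b) $c'n^{-(\alpha+\kappa)/(2\alpha+d)}$ over MDPs with $\|Q^*\|_{W^{\alpha+d/2,2}}\le B$, where κ = 0 if $d_A\ge1$ and $\kappa=d\log_2(1/\gamma)$ if $d_A=0$.

Here $c'>0$ does not depend on n.

*Proof:* Let $q=1+\lceil n^{1/(2\alpha+d)}\rceil$ and $\zeta=c_0q^{-\alpha}$, with $c_0\le1/4$ sufficiently small. Then $\zeta\sqrt{n/q^d}\le1/4$.

Divide $\mathcal X$ into cubes of side $1/(3q)$. Inside cube v, place a rescaled copy $\psi_v$ of a fixed smooth, compactly supported bump that takes values in [0,1] and equals 1 at the center. If $d_A\ge1$, similarly place $k=q^{d_A}$ disjoint bumps $\chi_j$ on $\mathcal A$. Otherwise let k = 2 and $\chi_j(a)=\mathbf 1\{a=j\}$.

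All rewards are ±1. Unless specified otherwise, their mean is zero and transitions lead to the origin, where every $\psi_v$ vanishes.

We use the following comparison. Suppose that MDPs indexed by $y\in\mathcal Y$ arise from a reference MDP by raising the mean reward from 0 to at most ζ on disjoint sets. Suppose that in the reference MDP the union of these sets is visited at most $n_0$ times in expectation. Let the scores $p_y(\pi)\ge0$ satisfy $\sum_yp_y(\pi)\le1$ for every π. Each visit to the yth set contributes at most $\zeta^2$ to the relative entropy between the reference law and the yth law. The chain rule, Pinsker's inequality and Jensen's inequality give

$$\frac1{|\mathcal Y|}\sum_y\mathbb E_y\,p_y(\hat\pi)\le\frac1{|\mathcal Y|}+\zeta\sqrt{\frac{n_0}{|\mathcal Y|}}.\tag{15}$$

(a) Let ρ be uniform. Choose independent uniform indices $y_v\in\{1,\dots,k\}$, and let the mean reward be

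$$\zeta\sum_v\psi_v(x)\chi_{y_v}(a).$$

This function equals $Q^*$. Its differences of order m+1 are at most $c\zeta\min\{1,(q|u|)^{m+1}\}\le cc_0|u|^\alpha$, so it belongs to $\mathcal C^\alpha(B)$.

Fix v and condition on the other indices. The interior of cube v is reached only by a draw from ρ, so we may take $n_0=n(3q)^{-d_X}$. Use the scores

$$p_j(\pi)=\frac{\iint\psi_v(x)\chi_j(a)\,\pi(da|x)\,dx}{\int\psi_v}.$$

The right side of (15) is at most 3/4. The expected loss on this cube is therefore at least $(\zeta/4)\int\psi_v$. Summing over v proves (a).

(b) Take a complete k-ary tree of depth $h=\lceil\log_kq^{d_X}\rceil$, and keep $q^{d_X}$ leaves together with their ancestors. At most $3q^{d_X}$ nodes remain, so each can be assigned its own state cube. Let ρ be the point mass at the center of the root's cube.

From the cube of an internal node v, the process moves to the center of the cube of its jth child with probability $\psi_v(x)\chi_j(a)$. An index y specifies a leaf $v_h$ and an action bump $j_h$, and the mean reward in the yth MDP is $\zeta\psi_{v_h}\chi_{j_h}$. If $(v_t,j_t)_{t<h}$ is the path to this leaf, then

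$$Q^*=\zeta\sum_{t=0}^h\gamma^{h-t}\psi_{v_t}\chi_{j_t}.$$

By scaling, each product of bumps has Sobolev norm at most $cq^\alpha$. The norm of $Q^*$ is thus at most $cc_0/(1-\gamma)\le B$.

Let $x_v$ denote the center of cube v, and put

$$p_y(\pi)=\prod_{t=0}^h\int\chi_{j_t}(a)\,\pi(da|x_{v_t}).$$

These scores sum to at most 1, and the loss at the root is $\gamma^h\zeta(1-p_y(\pi))$. Since $|\mathcal Y|=kq^{d_X}\ge q^d$, inequality (15) with $n_0=n$ gives an average loss of at least $\gamma^h\zeta/4$. Finally, $h\le d_X$ when $d_A\ge1$, and $h\le1+d\log_2q$ when $d_A=0$. ∎

The same lower bounds hold for the L²(ρ)-loss. Returning the policy of a uniformly random episode turns part (a) into a regret lower bound of order $K^{(\alpha+d)/(2\alpha+d)}$. In those MDPs every Bellman image is the reward plus a constant, so they also belong to the class of [8]. Corollary 4(b) therefore determines the regret exponent for that class.

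Part (b) shows that (12) has the optimal exponent for Sobolev kernels with continuous actions. With two actions, κ tends to zero as γ tends to 1, so no larger exponent is valid for all discount factors.

## VII. CONCLUSIONS

A learner that chooses its actions and can restart attains the rate of regularized fitted Q-iteration, up to logarithms, from smoothness of $Q^*$ alone.

The results have limits. The ball containing $Q^*$ must be known, and the guarantees do not apply to a fixed batch of data. The dependence on the horizon is worse than the explicit dependence in [1], and we do not claim that it is optimal. With continuous actions, the greedy step requires a global maximization. For Sobolev balls with finitely many actions and a fixed discount factor, a gap remains between (12) and Theorem 5(b).

## REFERENCES

[1] A.-m. Farahmand, M. Ghavamzadeh, Cs. Szepesvári, and S. Mannor, "Regularized fitted Q-iteration for planning in continuous-space Markovian decision problems," *American Control Conference*, 2009.

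[2] A.-m. Farahmand, *Regularization in Reinforcement Learning*, Ph.D. thesis, University of Alberta, 2011.

[3] J. Fan, Z. Wang, Y. Xie, and Z. Yang, "A theoretical analysis of deep Q-learning," *L4DC*, 2020.

[4] M. Haußmann, M. M. Çelikok, and M. Kandemir, "Fitted Q-iteration with continuous actions and adaptive data: Smoothed coverage and minimax rates," arXiv:2605.05791, 2026.

[5] T. Xie and N. Jiang, "Batch value-function approximation with only realizability," *ICML*, 2021.

[6] S.-Y. Yeh, F.-C. Chang, C.-W. Yueh, P.-Y. Wu, A. Bernacchia, and S. Vakili, "Sample complexity of kernel-based Q-learning," *AISTATS*, 2023.

[7] D. Maran, A. M. Metelli, M. Papini, and M. Restelli, "Projection by convolution: Optimal sample complexity for reinforcement learning in continuous-space MDPs," *COLT*, 2024.

[8] D. Maran, A. M. Metelli, M. Papini, and M. Restelli, "Local linearity: The key for no-regret reinforcement learning in continuous MDPs," *NeurIPS*, 2024.

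[9] H. Hu and D. Simchi-Levi, "Minimax regret for Sobolev kernel-based reinforcement learning," arXiv:2610.34045, 2026.

[10] S. R. Sinclair, S. Banerjee, and C. L. Yu, "Adaptive discretization for episodic reinforcement learning in metric spaces," arXiv:1910.08151, 2019.

[11] G. J. Gordon, "Stable function approximation in dynamic programming," *ICML*, 1995.

[12] Z. Wen and B. Van Roy, "Efficient exploration and value function generalization in deterministic systems," *NIPS*, 2013.

[13] N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, and R. E. Schapire, "Contextual decision processes with low Bellman rank are PAC-learnable," *ICML*, 2017.

[14] S. Dong, B. Van Roy, and Z. Zhou, "Provably efficient reinforcement learning with aggregated states," arXiv preprint, 2019.

[15] C. Dann, L. Li, W. Wei, and E. Brunskill, "Policy certificates: Towards accountable reinforcement learning," *ICML*, 2019.

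[16] J. He, D. Zhou, and Q. Gu, "Uniform-PAC bounds for reinforcement learning with linear function approximation," *NeurIPS*, 2021.

[17] D. Russo and B. Van Roy, "Eluder dimension and the sample complexity of optimistic exploration," *NIPS*, 2013.

[18] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Computer and System Sciences*, vol. 74, 2008.

[19] D.-X. Zhou, "Capacity of reproducing kernel spaces in learning theory," *IEEE Trans. Information Theory*, vol. 49, 2003.

[20] J. Matoušek, *Lectures on Discrete Geometry*, Springer, 2002.

[21] S. Dekel and D. Leviatan, "Whitney estimates for convex domains with applications to multivariate piecewise polynomial approximation," *Foundations of Computational Mathematics*, vol. 4, 2004.

[22] G. Weisz, P. Amortila, and Cs. Szepesvári, "Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions," *ALT*, 2021.

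[23] P. Rigollet and A. Zeevi, "Nonparametric bandits with covariates," *COLT*, 2010.

[24] J. Scarlett, I. Bogunovic, and V. Cevher, "Lower bounds on regret for noisy Gaussian process bandit optimization," *COLT*, 2017.

[25] M. Kearns, Y. Mansour, and A. Y. Ng, "A sparse sampling algorithm for near-optimal planning in large Markov decision processes," *Machine Learning*, vol. 49, 2002.
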